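# Exact Resilient Distributed Optimization up to a Sharp Attack Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper presents a distributed optimization algorithm that converges exactly although false data are injected into every link and into the update of every state. The objective functions are convex and their sum has a minimizer. The network is a fixed strongly connected digraph whose agents know their out-degrees, and transmissions never exceed a prescribed amplitude $P>0$. The injections into the updates may have any unknown bound. A link injection may be the sum of two parts: one of any unknown bounded size and bounded variation per unit time, and an arbitrary one that stays below $P$ by a positive margin. No algorithm succeeds if the margin is zero. Exact convergence uses a common, unattacked gain schedule and a carrier frequency that grow without bound, at an arbitrarily slow rate. Unbounded gains and signal slopes are shown to be necessary. The agents can also reconstruct the link injections.

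**Index Terms**—False data injection, distributed optimization, exact convergence, phase modulation, attack identification

## I. INTRODUCTION

In distributed optimization, agents minimize the sum of their private objective functions by exchanging signals with their neighbors. The approach is attractive for power grids, sensor networks and robot teams because it needs no coordinator. It also offers an adversary many points of entry, since false data injection (FDI) on a single link or update can displace the limit of the whole network. It is therefore important to know which attacks can be rejected completely.

One line of work limits the number of attacks or relies on side information. Discarding extreme values [2] and using trusted agents [3] confine the estimates to a set determined by the local objectives. The true optimum can be recovered when stochastic trust observations are available [4]. For Q-learning, exact recovery is possible under a bounded number of attacked edges and a topological condition [5]. These guarantees do not cover an attack on all links.

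A second line of work limits the size of the attacks instead. Following [6], Gusrialdi and Qu [1] allow FDI on all links and local updates, provided that the injections and their derivatives are bounded. They consider smooth, strictly convex functions and undirected graphs. Their Theorem 1 states that any accuracy $\epsilon>0$ is reached once a gain $\beta$ is large enough. However, the required gain depends on the unknown attack, the transmitted amplitude grows with the gain, and an error remains at every gain. The observer-based resource allocation method in [7] also converges to a neighborhood of the optimum. Time-varying gains give exact convergence under bounded plant disturbances in [8], but the links and the optimizer states are not corrupted there. Averaging removes zero-mean channel noise [9], but not an adversarial bias.

This paper strengthens [1, Theorem 1] as follows.

- One algorithm, tuned to neither the attack nor the objective functions, achieves $\epsilon=0$ against every attack admitted in [1]. It uses a growing gain. The transmitted amplitude can be arbitrarily small, and the input of the physical state stays bounded. All virtual states, filters and oscillators may be attacked.
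- The functions may be nonsmooth and have many minimizers, and the graph may be directed and unbalanced if out-degrees are known. The injections may grow at any rate slower than the gain. Link injections may contain an arbitrary measurable part that stays a fixed margin below the transmitted amplitude.
- This threshold cannot be improved. Moreover, exact convergence is impossible with bounded gains, or with transmissions of bounded amplitude and slope.
- The link injections are reconstructed with a mean error that vanishes relative to the transmitted amplitude. In contrast to [1], identification does not depend on keeping the algorithm secret.

The building blocks are classical. Carriers that suppress slow offsets and multiplying phase detectors come from circuit design [10], [11]. We also use graph-balancing weights [12], strong coupling [13], vanishing Tikhonov regularization [14], [15], and a cascade of an optimizer and a tracking loop as in [8]. To our knowledge, what is new is the exact convergence theorem with its matching threshold, and the worst-case analysis of a receiver that is itself under attack.

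Section II states the problem. Section III contains the algorithm, its analysis, the identification test and the impossibility results. Section IV gives an example, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$. The total variation of $g$ on an interval $I$ is $\operatorname{Var}(g;I)$.

A convex function $f:\mathbb R^p\to\mathbb R$ is Lipschitz on bounded sets. Its subdifferential $\partial f$ is monotone, upper semicontinuous and bounded on bounded sets, and has nonempty compact convex values. The subdifferential of a sum of such functions is the sum of their subdifferentials [16].

Suppose the right-hand side of a differential inclusion is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Then absolutely continuous solutions exist locally and can be continued while they remain bounded [17].

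Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-loops on $n\ge2$ nodes, where $(j,i)\in\mathcal E$ means that $i$ receives from $j$. Let $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, and let $o_i$ be the out-degree of $i$. Define the matrix $M$ by $(Mm)_i=o_im_i-\sum_{j\in\mathcal N_i}m_j$, so that $\mathbf 1^TM=0$. If $\mathcal G$ is strongly connected, the Perron–Frobenius theorem gives a positive vector $\nu$ with

$$\sum_{j\in\mathcal N_i}\nu_j=o_i\nu_i,\qquad \mathbf 1^T\nu=n. \tag{1}$$

It also shows that all eigenvalues of the restriction $M_0$ of $M$ to $\mathbf 1^\perp$ have positive real parts.

### B. Problem Statement

Agent $i$ has a private function $f_i:\mathbb R^p\to\mathbb R$ and a physical state $x_i\in\mathbb R^p$. The state is its estimate of a minimizer of $F=\sum_if_i$.

**Assumption 1.** Each $f_i$ is convex, and $F$ attains its minimum.

We denote the minimizer of least norm by $x^*$.

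**Assumption 2.** The graph $\mathcal G$ is fixed and strongly connected, and agent $i$ knows $o_i$.

On an undirected graph, $o_i=|\mathcal N_i|$ is known automatically. We consider algorithms of the form

$$\dot\xi_i\in\Phi_i\big(t,\xi_i,(y^a_{ij})_{j\in\mathcal N_i}\big)+d_i,\qquad y^a_{ij}=y_j+\delta_{ij}, \tag{2}$$

$$y_i=h_i(t,\xi_i),\qquad \|y_i\|_\infty\le P(t). \tag{3}$$

Here $\xi_i$ collects $x_i$ and all virtual states, $y_i$ is the broadcast signal, and $d_i,\delta_{ij}$ are the injections. The amplitude budget $P$ is positive, continuous and nondecreasing. The main case is a constant $P$.

The map $\Phi_i$, the Borel map $h_i$ and the value $\xi_i(0)$ do not depend on the other agents' functions. We require solutions on $[0,\infty)$ to exist for the attack-free network, and for each agent under measurable, locally bounded inputs. As in [1], links have no delay or bandwidth limit, and agents read their own states exactly.

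**Assumption 3.** The injections are measurable and locally bounded. There are constants $D,\mu>0$ and a nondecreasing function $\gamma\ge1$ such that the following holds for all large $t$. First, $\|d_i(t)\|\le D\gamma(t)$. Second, each component $\delta$ of each $\delta_{ij}$ splits as $\delta=\delta^s+\delta^r$, with

$$|\delta^s(t)|+\operatorname{Var}(\delta^s;[t,t+1])\le D\gamma(t),\qquad |\delta^r(t)|\le P(t)-\mu. \tag{4}$$

The agents know neither $D$, $\mu$ nor the splitting. The adversary may know the algorithm, the functions and all signals.

**Remark 1.** The attacks in [1] satisfy Assumption 3 for every budget, with $\gamma\equiv1$, $\delta^r=0$ and $\mu=P(0)$. So do bounded piecewise constant attacks with a dwell time. If $P(t)\to\infty$, however slowly, every bounded measurable attack is admitted, with $\delta^s=0$.

The objective is to achieve

$$\lim_{t\to\infty}x_i(t)=x^*,\qquad i\in\mathcal V. \tag{5}$$

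## III. MAIN RESULTS

The agents share a continuously differentiable gain $\beta(t)$ that satisfies, for some $q\ge0$,

$$\beta\ge1,\qquad 0\le\dot\beta\le q\beta. \tag{6}$$

Examples are constants, $\log(3+t)$, $1+t$ and $e^{qt}$. Set $K=\beta^7$. Agent $i$ has virtual states $z_i,s_i\in\mathbb R^p$ and $m_i,\theta_i\in\mathbb R$. With the components of $d_i$ marked by superscripts, its update rule under attack is

$$\dot x_i=u_i+d_i^x,\qquad u_i=\beta(z_i-x_i), \tag{7a}$$

$$\dot z_i=K\sum_{j\in\mathcal N_i}\hat m_{ij}(\hat s_{ij}-z_i)-\beta^3g_i-\beta^2z_i+d_i^z,\qquad g_i\in\partial f_i(z_i), \tag{7b}$$

$$\dot s_i=K(z_i-s_i)+d_i^s, \tag{7c}$$

$$\dot m_i=K\Big(\sum_{j\in\mathcal N_i}\hat m_{ij}-o_im_i\Big)+\beta^4(1-m_i)+d_i^m. \tag{7d}$$

The state $s_i$ is a smoothed copy of $z_i$, and $m_i$ estimates $\nu_i$. The quantities $\hat s_{ij},\hat m_{ij}$ are estimates of $s_j,m_j$, obtained as follows.

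Let $\zeta_{j,1},\dots,\zeta_{j,p+1}$ be the components of $(s_j,m_j)$. Agent $j$ broadcasts the $p+2$ signals

$$y_{j,l}=P\operatorname{sat}\big(K^3\sin(\theta_j+\varphi_{j,l})\big),\qquad \dot\theta_j=K^4+d_j^\theta, \tag{8}$$

where $\varphi_{j,0}=0$ and $\varphi_{j,l}=\frac\pi2\big(1-\operatorname{sat}(\zeta_{j,l}/\beta)\big)$ for $l\ge1$. The data are thus carried by phase shifts between nearly square waves. For $p=1$, three scalar signals are sent, as in [1].

For each $j\in\mathcal N_i$, agent $i$ runs

$$\hat b_{ij,l}=\operatorname{sat}\big(\beta(y^a_{ij,l}-w_{ij,l})\big),\qquad \dot w_{ij,l}=-w_{ij,l}+\beta K^3\hat b_{ij,l}+d^w_{ij,l},\qquad l\ge0, \tag{9a}$$

$$\dot v_{ij,l}=K^2\big(\beta\,\hat b_{ij,0}\hat b_{ij,l}-v_{ij,l}\big)+d^v_{ij,l},\qquad l\ge1, \tag{9b}$$

and sets $(\hat s_{ij},\hat m_{ij})=(v_{ij,1},\dots,v_{ij,p+1})$. All initial values are arbitrary. In particular, the oscillators need not be synchronized.

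The idea behind (9a) is that, under (4), the high and low levels of the received wave are separated by a gap around $\delta^s$. The wave spends half of its time at each level, so the threshold $w$ is driven toward this gap. Comparison with $w$ then removes both parts of the injection.

### A. Analysis of Exact Resilient Optimization

Let $c_\beta$ be the unique minimizer of $F(x)+\frac{n}{2\beta}\|x\|^2$. The main result is the following.

**Theorem 1.** *Consider (7)–(9) under Assumptions 1–3. Let $\beta$ satisfy (6), and let $\gamma(t)\le\beta(t)$ for large $t$. Then solutions exist and extend to $[0,\infty)$, and (3) holds. There are constants $\beta_0,C$, depending only on $f_1,\dots,f_n,\mathcal G,q,D,\mu$, such that if $\sup_t\beta(t)>\beta_0$, every solution satisfies*

$$\|x_i-c_{\beta(t)}\|\le C\frac\gamma\beta,\qquad F(x_i)-F(x^*)\le C\frac\gamma\beta,\qquad\|u_i\|\le C\gamma \tag{10}$$

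*for all $i$ and all large $t$. In particular:*

1. *If $\gamma(t)/\beta(t)\to0$, then (5) holds for all values of $D$ and $\mu$. For $\gamma\equiv1$, every unbounded gain satisfying (6) suffices, and each $u_i$ is bounded.*
2. *If $\gamma\equiv1$ and $\epsilon>0$, then $\limsup_{t\to\infty}\|x_i(t)-x^*\|\le\epsilon$ for every sufficiently large constant $\beta$.*

Item 2 recovers the guarantee of [1, Theorem 1] under weaker assumptions and with arbitrarily small transmissions. Item 1 removes both the residual error and the tuning.

For the rest of this subsection, the hypotheses of Theorem 1 are in force. We write $X=O(Y)$ if $\|X\|\le CY$ for all large $t$, or for almost all large $t$ when derivatives are involved. The constants $C$, $k>0$ and $\beta_0$ may change finitely many times and depend only on the data listed in the theorem. The time from which an estimate holds may depend on the solution.

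By (6), $\beta$ changes by a factor of at most $e^q$ on a unit interval. By Assumption 3, $d_i=O(\beta)$.

**Lemma 1.** *Let $V\ge0$ be locally absolutely continuous, let $\eta\ge1$ be nondecreasing, and fix $a\ge1$, $r\ge0$. If $\dot V\le-k\beta^aV+O(\eta\beta^{a-r})$, then $V=O(\eta\beta^{-r})$.*

*Proof.* Put $W=\beta^rV$. From some time $t_1$ on, $k\beta^a\ge2rq$ and

$$\dot W\le-\tfrac k2\beta^a(W-2C\eta/k).$$

Since $\eta\le\eta(t)$ on $[t_1,t]$, comparison gives $W(t)\le W(t_1)e^{-k(t-t_1)/2}+2C\eta(t)/k$. ∎

The next lemma is the key step. It shows that the link error, even after multiplication by the coupling gain $K$, is only $O(\beta)$. Let $b_{j,l}=\operatorname{sgn}\sin(\theta_j+\varphi_{j,l})$.

**Lemma 2.** *Let $(j,i)\in\mathcal E$ and $l\ge1$. Then $v_{ij,l}=O(\beta)$. If $\zeta_{j,l}=O(\beta)$ and $\dot\zeta_{j,l}=O(\beta K)$, then*

$$\int_t^{t+1}\Big(|\hat b_{ij,l'}-b_{j,l'}|+\Big|\frac{y_{j,l'}}P-b_{j,l'}\Big|\Big)d\tau=O(K^{-3}),\qquad l'\in\{0,l\}, \tag{11}$$

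$$v_{ij,l}=\beta\operatorname{sat}(\zeta_{j,l}/\beta)+O(\beta/K). \tag{12}$$

*Proof.* We drop the indices $i,j$. Since $|\hat b|\le1$, we have $\frac d{dt}|v_l|\le-K^2|v_l|+O(\beta K^2)$. Lemma 1 with $\eta=\beta$, $r=0$ gives the first claim.

*Step 1: The carrier.* Fix $l'\in\{0,l\}$ and drop this index too. The hypotheses give $\dot\varphi=O(K)$, so the phase $\vartheta=\theta+\varphi$ satisfies $\dot\vartheta=K^4+O(K)$.

Let $Z=\{t:|\sin\vartheta|<K^{-3}\}$. Outside $Z$ we have $y=Pb$. On a unit interval, $\vartheta$ passes $O(K^4)$ multiples of $\pi$, and each passage contributes a time $O(K^{-7})$ to $Z$. Hence

$$\operatorname{meas}(Z\cap[t,t+1])=O(K^{-3}). \tag{13}$$

This bounds the second term in (11).

Define $R=\beta^{-6}\int_0^\vartheta\operatorname{sgn}\sin\sigma\,d\sigma$. Then $0\le R\le\pi\beta^{-6}$ and $\dot R=\beta K^3b+O(\beta)$. Put $E=w-R$ and $e=E-\delta^s$. Since $\delta^s=O(\beta)$, (9a) gives

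$$\dot E=-e+\beta K^3(\hat b-b)+O(\beta). \tag{14}$$

*Step 2: Wrong decisions correct the threshold.* Outside $Z$, we have $y^a-w=Pb+\delta^r-e-R$. By (4),

$$b(y^a-w)\ge\mu-be-R.$$

Take $\beta_0$ so large that $R+1/\beta\le\mu/2$. Then $be\le\mu/2$ implies $b(y^a-w)\ge1/\beta$, and hence $\hat b=b$.

Let $\Psi(e)=\int_0^e\operatorname{sat}(2\sigma/\mu)\,d\sigma$, so that $|\Psi'|\le1$ and $0\le\Psi(e)\le e\Psi'(e)$. Outside $Z$, $\hat b\ne b$ forces $be>\mu/2$, which gives $\Psi'(e)=b$. Moreover, $b(\hat b-b)=-|\hat b-b|$ there. Therefore, with $\chi_Z$ the indicator of $Z$,

$$\Psi'(e)(\hat b-b)\le-|\hat b-b|+4\chi_Z. \tag{15}$$

*Step 3: Duration of the wrong decisions.* Put $\psi(t)=\Psi(e(t))$. Although $\delta^s$ may jump, we have

$$\psi(t_2)-\psi(t_1)\le\int_{t_1}^{t_2}\Psi'(e)\dot E\,d\tau+\operatorname{Var}(\delta^s;[t_1,t_2]).$$

To see this, freeze $\delta^s$ at the left endpoint of each interval of a partition. The resulting jumps of $\psi$ sum to at most the variation of $\delta^s$, because $|\Psi'|\le1$. As the mesh tends to zero, the integrals converge by dominated convergence, since $\delta^s$ is continuous almost everywhere.

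Using (4) and (13)–(15), we obtain, for large $t_1$ and $t_1\le t_2\le t_1+1$,

$$\psi(t_2)+\int_{t_1}^{t_2}\big(\psi+\beta K^3|\hat b-b|\big)d\tau\le\psi(t_1)+C\beta(t_1). \tag{16}$$

For $\tau\in[t,t+1]$, (16) on $[\tau,t+1]$ gives $\psi(\tau)\ge\psi(t+1)-C\beta(t)$. Inserting this into (16) on $[t,t+1]$ gives

$$2\psi(t+1)\le\psi(t)+C\beta(t).$$

As $\psi$ is locally bounded and $\beta$ is nondecreasing, iteration yields $\psi=O(\beta)$. Now (16) gives $\int_t^{t+1}\beta K^3|\hat b-b|\,d\tau=O(\beta)$, which proves (11).

*Step 4: The phase detector.* Let $\varphi=\varphi_l\in[0,\pi]$ and $A=\beta\operatorname{sat}(\zeta_l/\beta)$, so that $\dot A=O(\beta K)$. The product $\operatorname{sgn}\sin\sigma\cdot\operatorname{sgn}\sin(\sigma+\varphi)$ has mean $1-2\varphi/\pi=A/\beta$ over a period. Hence

$$H(\theta,\varphi)=\int_0^\theta\Big(\operatorname{sgn}\sin\sigma\cdot\operatorname{sgn}\sin(\sigma+\varphi)-1+\frac{2\varphi}\pi\Big)d\sigma$$

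is periodic in $\theta$, bounded, and Lipschitz in both arguments. Both phases are eventually strictly increasing, so the zeros of their sines are isolated. Thus, almost everywhere along the solution,

$$\dot H=(b_0b_l-A/\beta)\dot\theta+O(|\dot\varphi|)=K^4(b_0b_l-A/\beta)+O(K).$$

By (9b), the variable $\tilde v=v_l-A-\beta K^{-2}H$ then satisfies

$$\dot{\tilde v}=-K^2\tilde v+\beta K^2(\hat b_0\hat b_l-b_0b_l)+O(\beta K).$$

We apply variation of constants on $[t-1,t]$. Using $\tilde v=O(\beta)$, (11) and $|\hat b_0\hat b_l-b_0b_l|\le|\hat b_0-b_0|+|\hat b_l-b_l|$, we get

$$|\tilde v(t)|\le C\big(\beta\exp(-kK^2)+\beta K^2K^{-3}+\beta K/K^2\big)=O(\beta/K).$$

Since $H$ is bounded, (12) follows. ∎

**Lemma 3.** *For every $(j,i)\in\mathcal E$, $\hat m_{ij}=\nu_j+O(\beta^{-3})$.*

*Proof.* Since $\hat m_{ij}=O(\beta)$ and $o_i\ge1$, (7d) and Lemma 1 give $m_i=O(\beta)$, and then $\dot m_i=O(\beta K)$. By Lemma 2, $\hat m_{ij}=\beta\operatorname{sat}(m_j/\beta)+O(\beta/K)$. Define

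$$m^\circ=\nu+\beta^{-3}(M_0+\beta^{-3}I)^{-1}(\mathbf 1-\nu),$$

which solves $KMm^\circ=\beta^4(\mathbf 1-m^\circ)$. The map $\lambda\mapsto(M_0+\lambda I)^{-1}$ is smooth on $[0,1]$, so $m^\circ-\nu$ and $\dot m^\circ$ are $O(\beta^{-3})$.

For large $\beta$ we have $|m_j^\circ|\le\beta$, and hence $|\beta\operatorname{sat}(m_j/\beta)-m^\circ_j|\le|m_j-m_j^\circ|$. Therefore $W=\sum_i|m_i-m_i^\circ|$ satisfies

$$\dot W\le K\sum_i\Big(\sum_{j\in\mathcal N_i}|m_j-m_j^\circ|-o_i|m_i-m_i^\circ|\Big)-\beta^4W+O(\beta).$$

The sum vanishes by the definition of the out-degrees. Lemma 1 gives $W=O(\beta^{-3})$, and the claim follows. ∎

*Proof of Theorem 1.* The bound (3) is immediate from (8), and local solutions exist by Section II-A. Since $|\hat b|\le1$, the states $\theta,w,v$, and then $m$, obey linear equations with locally bounded inputs. Fix $g_i^0\in\partial f_i(0)$. Monotonicity gives

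$$z_i^Tg_i\ge-\|g_i^0\|\,\|z_i\|. \tag{17}$$

Hence $z_i$ cannot escape in finite time, and neither can $s_i$ or $x_i$.

*Step 1: The regularized minimizer.* Comparing the regularized objective at $c_\beta$ and at $x^*$ gives

$$\|c_\beta\|\le\|x^*\|,\qquad F(c_\beta)-F(x^*)\le\frac{n\|x^*\|^2}{2\beta}. \tag{18}$$

Every cluster point of $c_\beta$ as $\beta\to\infty$ is thus a minimizer of norm at most $\|x^*\|$. Hence $c_\beta\to x^*$.

Since $-nc_\beta/\beta\in\partial F(c_\beta)$, monotonicity gives $(c_\beta/\beta-c_{\beta'}/\beta')^T(c_\beta-c_{\beta'})\le0$ for any two gains. It follows that $\|c_\beta-c_{\beta'}\|\le|1-\beta/\beta'|\,\|x^*\|$. So $c(t)=c_{\beta(t)}$ is locally Lipschitz, with $\|\dot c\|\le q\|x^*\|$.

By the sum rule, there are $g_i^\circ\in\partial f_i(c)$ such that the vectors $\rho_i=g_i^\circ+c/\beta$ satisfy $\sum_i\rho_i=0$. By (18), $\rho_i=O(1)$.

*Step 2: The received states.* By Lemma 3, eventually $\nu_j/2\le\hat m_{ij}\le2\nu_j$. Together with $\hat s_{ij}=O(\beta)$ and (17), this gives $\frac d{dt}\|z_i\|\le-kK\|z_i\|+O(\beta K)$. Lemma 1 and (7c) yield, in turn, $z_i=O(\beta)$, $s_i=O(\beta)$ and $\dot s_i=O(\beta K)$. Lemma 2 now applies to every channel, and

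$$\hat s_{ij}=\Pi s_j+O(\beta/K), \tag{19}$$

where $\Pi$ is the projection onto the cube $[-\beta,\beta]^p$. We take $\beta_0\ge\|x^*\|$, so that $c$ lies in this cube.

*Step 3: A Lyapunov function.* Put $\tilde z_i=z_i-c$ and $\tilde s_i=s_i-c$, and define

$$V=\sum_i\|\tilde z_i\|^2+\sum_{(j,i)\in\mathcal E}\nu_j\|\tilde s_j\|^2,$$

$$\Delta^2=\sum_{(j,i)\in\mathcal E}\nu_j\big(\|z_j-s_j\|^2+\|s_j-\Pi s_j\|^2+\|\Pi s_j-z_i\|^2\big).$$

The triangle inequality along paths shows that $z_i-z_1$ and $s_i-z_i$ are $O(\Delta)$. In particular,

$$V\le C\Big(\sum_i\|\tilde z_i\|^2+\Delta^2\Big). \tag{20}$$

By Lemma 3 and (19),

$$\dot{\tilde z}_i=K\sum_{j\in\mathcal N_i}\nu_j(\Pi s_j-z_i)-\beta^3(g_i+z_i/\beta)+O(\beta^4\Delta+\beta),$$

$$\dot{\tilde s}_j=K(z_j-s_j)+O(\beta).$$

For the coupling terms, the projection inequality $\|\Pi s_j-c\|^2\le\|\tilde s_j\|^2-\|s_j-\Pi s_j\|^2$ gives

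$$2\tilde z_i^T(\Pi s_j-z_i)\le\|\tilde s_j\|^2-\|\tilde z_i\|^2-\|s_j-\Pi s_j\|^2-\|\Pi s_j-z_i\|^2.$$

We also have

$$2\tilde s_j^T(z_j-s_j)=\|\tilde z_j\|^2-\|\tilde s_j\|^2-\|z_j-s_j\|^2.$$

Add these two relations, multiply by $K\nu_j$ and sum over $\mathcal E$. By (1), $\sum_{(j,i)\in\mathcal E}\nu_j(\|\tilde z_j\|^2-\|\tilde z_i\|^2)=0$. The coupling terms therefore contribute at most $-K\Delta^2$ to $\dot V$.

For the subgradient terms, monotonicity and $\sum_i\rho_i=0$ give

$$\sum_i\tilde z_i^T(g_i+z_i/\beta)\ge\frac1\beta\sum_i\|\tilde z_i\|^2+\sum_i(z_i-z_1)^T\rho_i\ge\frac1\beta\sum_i\|\tilde z_i\|^2-C\Delta.$$

Altogether,

$$\dot V\le-K\Delta^2-2\beta^2\sum_i\|\tilde z_i\|^2+C\big(\beta^3\Delta+\beta^4\Delta\sqrt V+\beta\sqrt V\big).$$

By (20), there is $k>0$ with $\frac K2\Delta^2+2\beta^2\sum_i\|\tilde z_i\|^2\ge3k\beta^2V$. Young's inequality and $K=\beta^7$ give

$$C\beta^3\Delta+C\beta^4\Delta\sqrt V\le\frac K2\Delta^2+\frac{C^2}\beta+C^2\beta V,\qquad C\beta\sqrt V\le k\beta^2V+\frac{C^2}{4k}.$$

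For $\beta\ge C^2/k$ we conclude that $\dot V\le-k\beta^2V+O(1)$. Lemma 1 gives $V=O(\beta^{-2})$, and so $\tilde z_i=O(1/\beta)$.

*Step 4: The physical states.* The error $\tilde x_i=x_i-c$ satisfies

$$\dot{\tilde x}_i=-\beta\tilde x_i+\beta\tilde z_i+d_i^x-\dot c=-\beta\tilde x_i+O(\gamma).$$

Lemma 1 with $\eta=\gamma$ gives $\tilde x_i=O(\gamma/\beta)$. Hence $u_i=\beta(\tilde z_i-\tilde x_i)=O(\gamma)$. Since $\gamma\le\beta$, the state $x_i$ eventually lies in a fixed ball, on which $F$ is Lipschitz. With (18), this proves (10).

If $\gamma/\beta\to0$, then $\beta\to\infty$, so $\sup_t\beta>\beta_0$ holds for all $D$ and $\mu$. Items 1 and 2 now follow from (10) and $c_\beta\to x^*$. ∎

**Remark 2.** Item 1 assumes that the agents evaluate $\beta(t)$ from a common, unattacked time base. With constant $\beta$ and $P$, as allowed in item 2, the algorithm is time-invariant and needs no clock. The bound on $u_i$ does not extend to the updates of the virtual states. The powers of $\beta$ were chosen to shorten the proof, and the resulting carrier frequency $\beta^{28}$ is not claimed to be efficient.

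### B. Distributed Reconstruction of the Link Injections

Agent $i$ can estimate the injection on channel $l$ of link $(j,i)$ by $\hat\delta_{ij,l}=y^a_{ij,l}-P\hat b_{ij,l}$. It flags the channel at time $t$ if

$$\int_{t-1}^t\frac{|\hat\delta_{ij,l}|}{P}\,d\tau>K(t)^{-2}. \tag{21}$$

The test uses neither $D$ nor $\mu$. It is not fed back into the algorithm, and we assume that it is evaluated without corruption.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $\beta(t)\to\infty$. Then*

$$\int_{t-1}^t\frac{|\hat\delta_{ij,l}-\delta_{ij,l}|}{P}\,d\tau=O(K^{-3}).$$

*Consequently, for all large $t$:*

1. *A channel that is attack-free on $[t-1,t]$ is not flagged.*
2. *A channel with $\int_{t-1}^t|\delta_{ij,l}|/P\,d\tau\ge2K(t)^{-2}$ is flagged.*

*Proof.* We have $\hat\delta_{ij,l}-\delta_{ij,l}=y_{j,l}-P\hat b_{ij,l}$. The proof of Theorem 1 established (11) on every channel, which gives the estimate. Both items follow once $CK^{-3}<K^{-2}$. ∎

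For constant $P$, an admitted injection that escapes the test at all large times must therefore vanish in mean, even if the adversary knows the whole algorithm.

### C. Sharpness of the Result

We now show that the margin in (4), the unbounded slope of the transmissions and the unbounded gain are all needed. The first two parts use indistinguishability, a standard argument in resilient optimization; see, e.g., [2].

**Theorem 2.** *Consider any algorithm (2), (3) with $f_i(x)=\|x-a_i\|^2$. In each case below, there exist $a=(a_1,\dots,a_n)$, an attack of the stated type, and a solution that violates (5).*

1. *For every algorithm, an attack on the links with $\|\delta_{ij}(t)\|_\infty\le P(t)$ suffices.*
2. *Suppose that, for every $a$, the attack-free transmissions are bounded and Lipschitz in $t$. Then a bounded Lipschitz attack on the links suffices.*
3. *Suppose that, for every $a$, the attack-free closed-loop right-hand side $\Phi(t,\xi)$ is upper semicontinuous with nonempty compact convex values, and is bounded on bounded sets of $\xi$ uniformly in $t$. Then a bounded Lipschitz attack on the updates suffices.*

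*Proof.* Here $x^*=\frac1n\sum_ia_i$.

1) Run each agent with all received signals equal to zero. These trajectories form a solution of the network under the attack $\delta_{ij}=-y_j$, which obeys the stated bound. The trajectory of agent 1 can be kept fixed while $a_2$, and hence $x^*$, is changed. So (5) fails for some $a$.

2) Let $a$ and $a'$ differ only in the first entry. Take attack-free solutions $\xi,\xi'$ for them, with transmissions $y,y'$. If $\xi'$ violates (5), the zero attack suffices. Otherwise, under $a$, inject $y_1'-y_1$ on every link leaving agent 1, and $y_j-y_j'$ on every link $(j,1)$. This attack is bounded and Lipschitz, and $(\xi_1,\xi_2',\dots,\xi_n')$ is a solution. Agent 2 then converges to the minimizer for $a'$, which differs from that for $a$.

3) Choose $a_2$ so that $r=\|x_1(0)-x^*\|>0$. Let $B>0$ bound $\Phi$ on the ball of radius $r$ around $\xi(0)$, and put $\lambda=2B/r$. Take a solution of

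$$\dot\xi\in\Phi(t,\xi)-\lambda(\xi-\xi(0)).$$

In the ball, $\frac d{dt}\|\xi-\xi(0)\|\le B-\lambda\|\xi-\xi(0)\|$. Hence $\|\xi-\xi(0)\|\le r/2$ and $\|x_1-x^*\|\ge r/2$ for all $t$. The injection $d=-\lambda(\xi-\xi(0))$ is bounded by $B$ and has Lipschitz constant at most $2\lambda B$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *Let $P$ be constant and $\rho\ge0$. Consider the attacks of Assumption 3 with $\gamma\equiv1$ and arbitrary $D$, with the second bound in (4) replaced by $|\delta^r|\le\rho$. An algorithm achieving (5) for all objective functions and all these attacks exists if and only if $\rho<P$.*
2. *An algorithm achieving (5) for all objective functions and all bounded measurable attacks exists if and only if $P(t)\to\infty$.*

*Proof.* Sufficiency follows from item 1 of Theorem 1, with $\mu=P-\rho$ in the first case and Remark 1 in the second. If $\rho\ge P$, or if $P$ is bounded, the respective class contains the attack in item 1 of Theorem 2. ∎

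## IV. AN ILLUSTRATIVE EXAMPLE

We compare the two designs analytically on the four functions used in [1]:

$$f_1=0.4x^2-4x+1,\qquad f_2=0.6x^2+2x+3,$$

$$f_3=0.2x^2+3x-4,\qquad f_4=0.8x^2-5x+2.$$

Here $F=2(x-1)^2$ and $x^*=1$. Let the graph be undirected and connected, with Laplacian $L$.

In [1], the physical states obey $\dot x=-Lx+\beta Lz-\beta\nabla f(x)+d$. Under the constant injection $d=D\mathbf 1$,

$$\mathbf 1^T\dot x=-\beta\sum_if_i''\,(x_i-1)+4D,\qquad f_i''>0,\quad\sum_if_i''=4.$$

If $x$ is bounded, the time average of the left-hand side tends to zero. Whether or not it is bounded, every constant gain therefore leaves an error

$$\limsup_{t\to\infty}\max_i|x_i(t)-1|\ge D/\beta.$$

Now run (7)–(9) with $\beta(t)=1+t$ and any constant $P>0$. Let the adversary add $D$ to every differential equation, and inject

$$\delta_{ij,l}(t)=D\sin t-0.99\,y_{j,l}(t)$$

on every channel. This attack cancels 99% of each transmission and adds a sinusoid of arbitrary size. Assumption 3 holds with $\gamma\equiv1$ and $\mu=0.01P$. Since $c_\beta=\beta/(\beta+1)$, Theorem 1 gives

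$$|x_i(t)-1|\le\frac{C+1}{1+t},\qquad |u_i(t)|\le C$$

for all large $t$. The constant $C$ depends on $D$, but the algorithm does not. If $0.99$ is replaced by $1$, the received signals carry no information about the neighbors, and the argument of Theorem 2 shows that no algorithm can guarantee (5).

## V. CONCLUSION AND FUTURE WORK

Exact distributed convex optimization is possible on strongly connected digraphs with known out-degrees, even when all links and all state updates are attacked. With a common growing gain, the unknown size of a bounded attack does not affect the limit. What matters is whether the irregular part of each link injection stays a positive margin below the transmitted amplitude, and this threshold is sharp. Open questions include the best accuracy at a given carrier frequency, the effect of delays and clock errors, and the extension to time-varying graphs.
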